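\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\title{Adaptive Non-stationary Stochastic Optimization\\ With the Fewest Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang (2025) showed that drifting smooth and strongly concave functions can be maximized from noisy values with dynamic regret $\tilde O(d^2V^{1/3}T^{2/3}+d^{3/2}\sqrt T)$, without knowledge of the total variation $V$. That policy changes its action in nearly every period. We determine how many changes such a guarantee requires. Our policy does not know $V$, has expected regret $\tilde O(d^{2/3}V^{1/3}T^{2/3}+d\sqrt T)$, and in fixed dimension changes its action $\tilde O(T^{1/6}+V^{2/3}T^{1/3})$ times. We prove that both terms of this count are necessary. If the regret bound must hold with probability $1-1/T$, the optimal count becomes $\tilde\Theta((1+V)^{2/3}T^{1/3})$. For $V\ge1$ we also find the optimal dependence of the count on the dimension, which is $d^{1/3}$.
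\end{abstract}

\section{Introduction}

A seller who adjusts prices to a drifting market sees only the noisy outcome of the prices in use. Besbes, Gur and Zeevi (2015) model such tasks as follows. Nature fixes functions $f_1,\dots,f_T$ on a domain $\X\subseteq\mathbb R^d$. In period $t$ a policy chooses $x_t\in\X$ and observes $y_t$, whose mean given $x_t$, the past and the policy's internal randomness is $f_t(x_t)$. With $x_t^*$ the maximizer of $f_t$, the dynamic regret and the variation are
\[
R_T=\sum_{t=1}^T\big(f_t(x_t^*)-f_t(x_t)\big),\qquad V=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_\infty .
\]
For smooth and strongly concave functions they obtain regret of order $V^{1/3}T^{2/3}$ when $V\ge1$ is known. Wang (2025, Theorem 1 of the arXiv version) removes the need to know $V$ and proves $\E R_T=\tilde O(d^2V^{1/3}T^{2/3}+d^{3/2}\sqrt T)$.

\paragraph{The switching problem.}
Prices and machine settings often cannot be changed freely, so a second measure of a policy is its number of switches,
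\[
N_T=\#\{t<T:\ x_{t+1}\ne x_t\}.
\]
A policy that does not know $V$ must keep looking for changes even if none occur, and looking appears to require switching. We ask how small $N_T$ can be if the adaptive regret bound is to be kept.

\paragraph{Existing results.}
Wang's subroutine alternates between two points, so $N_T$ is of order $T$. Reordering its queries helps only in part. The surrounding framework of Wei and Luo (2021) launches about $\sqrt n$ copies of the subroutine in a stretch of $n$ periods without a restart. This gives about $\sqrt T$ copies on a stationary instance, and about $T^{2/3}$ when restarts are $T^{2/3}$ periods apart. Liu et al.\ (2025) obtain regret $\tilde O(d^{2/3}V^{1/3}T^{2/3})$ for known $V$, with a matching lower bound under sub-Gaussian noise. For unknown $V$ they use the bandit-over-bandit method of Cheung, Simchi-Levi and Zhu (2022), which adds a term polynomially larger than $\sqrt T$. Yang et al.\ (2026) use a related method under a path-length constraint. Both of these policies draw a new perturbation in every period.

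\paragraph{Our contributions.}
Write
\[
\Phi=d\sqrt T+d^{2/3}V^{1/3}T^{2/3}.
\]
We give a policy with two tunings, neither of which uses $V$ (Theorem~\ref{thm:upper}).
\begin{center}
\begin{tabular}{lll}
\hline
& Regret, up to logarithms & Switches, up to logarithms\\ \hline
Wang (2025) & $d^{3/2}\sqrt T+d^2V^{1/3}T^{2/3}$ in expectation & $T$\\
First tuning & $\Phi$ with probability $1-1/T$ & $d^{1/3}(1+V)^{2/3}T^{1/3}$\\
Second tuning & $\Phi$ in expectation & $d^4T^{1/6}+d^{4/3}V^{2/3}T^{1/3}$\\ \hline
\end{tabular}
\end{center}
Each tuning implies Wang's bound, and its regret has the dimension dependence that Liu et al.\ obtain for known $V$. Theorem~\ref{thm:lower} shows that, for fixed $d$, each switch count is optimal up to logarithms for its type of regret guarantee, at every $V$ for which that guarantee is non-trivial. For $V\ge1$ the first count is also optimal in $d$.

The policy rests on two ideas. First, it tests its current solution at random times, at rates set by the amount of variation it has proved to exist. This suffices for the first tuning. Second, it looks for changes without moving. A large displacement of the maximizer usually alters the reward at a randomly perturbed point, so the policy holds such a point and tests more often when the rewards there fluctuate. The perturbed point occasionally falls where the reward does not change, and the probability of this event produces the exponent $1/6$.

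\subsection{Assumptions and notations}

Norms of vectors are Euclidean. The policy knows $T$ and the constants in the following assumptions.
\begin{enumerate}
\item \emph{(Boundedness).} $\X$ is convex and compact with diameter at most $B_X$, and $|f_t|,|y_t|\le1$.
\item \emph{(Smoothness).} $\nabla f_t$ is $L$-Lipschitz and has norm at most $L$.
\item \emph{(Secant condition).} $\langle\nabla f_t(x),x_t^*-x\rangle\ge\sigma\|x-x_t^*\|^2$ on $\X$, where $0<\sigma\le L$.
\item \emph{(Interior maximizer).} For some $c_0\in(0,1)$, each $x_t^*$ lies in the set $\Z$ of points whose $c_0$-ball is contained in $\X$.
\end{enumerate}
These follow from Wang's assumptions. Assumption 3 is weaker than strong concavity and permits non-concave functions (see Karimi, Nutini and Schmidt 2016). We assume $d/\sqrt T\le c_0^2/4$, since otherwise a constant action has regret $O(d\sqrt T)$.

For an interval $I=[s,t]$ let $\Delta_I=\sum_{r=s}^{t-1}\|f_{r+1}-f_r\|_\infty$. Let $\Pi_\Z$ be the projection onto $\Z$, and let $\Lambda=\ln T$. The letter $C$ denotes constants that depend only on $L,\sigma,c_0,B_X$. We fix $K=\lceil C_0\Lambda\rceil$, where the constant $C_0$ is large compared with the constants $C$. The symbols $\lesssim$ and $\tilde O$ hide such constants and powers of $K$, but no power of $d$. ``With high probability'' means with probability at least $1-T^{-3}$.

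\subsection{Other related works}

Few switches suffice in many stationary problems (Cesa-Bianchi, Dekel and Shamir 2013; Cheung, Simchi-Levi and Wang 2017; Simchi-Levi and Xu 2019), whereas switching costs change the minimax rate of adversarial bandits (Dekel et al.\ 2014). Patel (2026) studies dynamic regret under a movement budget.

We borrow several devices. Randomly timed tests at many scales come from Auer, Gajane and Ortner (2019), Chen et al.\ (2019) and Wei and Luo (2021). Our ascent routine is Wang's fixed-step method with growing batches, to which we add a random basis and a cap on the step. Estimating a squared signal from split samples, and testing it at several resolutions, are classical (Bickel and Ritov 1988; Spokoiny 1996). Our second lower bound uses reward functions that cross near the chosen action, as do lower bounds in pricing (Besbes and Zeevi 2011; Broder and Rusmevichientong 2012).

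\section{Preliminary inequalities}

The facts in this section are standard.

\begin{lemma}\label{lem:conc}
For any fixed $b>0$, each statement below holds with probability at least $1-T^{-b}$, for a constant $C$ depending on $b$. Sums have at most $T$ terms.
\begin{enumerate}
\item[(a)] If $\xi_t$ are martingale differences with $|\xi_t|\le2$, and $c_t$ are predictable with $|c_t|\le T$, then $|\sum c_t\xi_t|\le C\sqrt{\Lambda(1+\sum c_t^2)}$.
\item[(b)] If $\omega_t$ is Bernoulli$(\lambda)$ given the past and $\chi_t\in\{0,1\}$ is predictable, then $\frac\lambda2\sum\chi_t-C\Lambda\le\sum\chi_t\omega_t\le2\lambda\sum\chi_t+C\Lambda$.
\item[(c)] If $s$ is uniform on the unit sphere or the unit ball, and $\phi$ is $M$-Lipschitz on the ball, then $|\phi(s)-\E\phi(s)|\le CM\sqrt{\Lambda/d}$.
\end{enumerate}
\end{lemma}
Part (a) follows from the supermartingales $\exp(\pm\lambda\sum c_t\xi_t-2\lambda^2\sum c_t^2)$ for $O(\Lambda)$ dyadic values of $\lambda$. Part (b) follows from Freedman (1975), and (c) is L\'evy's inequality (Ledoux 2001). All our union bounds run over polynomially many indices in $T$, so one value of $b$ serves throughout.

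\begin{lemma}\label{lem:basic}
Let $\eta=\sigma/L^2$ and $\gamma=\sqrt{1-\sigma^2/L^2}$. For $z\in\Z$, $x\in\X$ and $t,t'\in I$,
\begin{align}
\|\nabla f_t(z)-\nabla f_{t'}(z)\|&\le C\sqrt{\Delta_I},\label{eq:drift}\\
\|z+\eta\nabla f_t(z)-x_t^*\|&\le\gamma\|z-x_t^*\|,\label{eq:contract}\\
f_t(x_t^*)-f_t(x)&\le C\big(\|\nabla f_t(z)\|^2+\|x-z\|^2\big).\label{eq:gap}
\end{align}
If $s$ is uniform on the unit ball, and the derivative of $\phi$ in some fixed unit direction is at least $M>0$ on the ball, then
\begin{equation}\label{eq:smallball}
\Pr(|\phi(s)|\le\delta)\le2\delta\sqrt d/M .
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi=f_t-f_{t'}$ and $\delta=\|\psi\|_\infty\le\min\{2,\Delta_I\}$. Smoothness gives $r\|\nabla\psi(z)\|\le2\delta+Lr^2$ for $r\le c_0$, and $r=c_0\sqrt\delta/2$ yields \eqref{eq:drift}. Since $\nabla f_t(x_t^*)=0$, we have $\sigma\|z-x_t^*\|\le\|\nabla f_t(z)\|\le L\|z-x_t^*\|$ and $f_t(x_t^*)-f_t(x)\le\frac L2\|x-x_t^*\|^2$. This gives \eqref{eq:gap}, and expanding the square gives \eqref{eq:contract}. For \eqref{eq:smallball}, each line in the given direction meets $\{|\phi|\le\delta\}$ in length at most $2\delta/M$, and the volume of the unit ball of $\mathbb R^{d-1}$ is at most $\sqrt d$ times that of the unit ball of $\mathbb R^d$.
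\end{proof}

\section{Main results}

We describe the policy, analyze its random tests and its passive monitoring in turn, and then combine the bounds.

\subsection{A gradient ascent algorithm with long holds}

Let $\beta=(1+\gamma)/2$. The \emph{radii} are the numbers $a_k=(c_0/2)\beta^k$ with $a_k^2\ge d/\sqrt T$; there are at most $C\Lambda$ of them. Put $n(\nu)=(dT/\nu)^{2/3}$, the natural restart period for variation $\nu$. The tuning parameter is $u=1$ or $u=u_*:=\min\{1,d^4T^{-1/4}\}$.

Time is divided into \emph{epochs}. Each epoch has a radius $h$, uses only radii $a\ge h$, and sets
\[
v=Th^6/d^2,\quad \bar v=\max\{v,u\},\quad \bar n=n(\bar v),\quad m=\lceil\bar n/d\rceil,\quad \lambda_a=\frac1{Kn(\nu_a)},
\]
where $\nu_a$ is the point of $[v,\bar v]$ nearest to $a^2$. The number $v$ is the current guess of $V$. A radius $a$ is \emph{coarse} if $a^2>\bar v$. Substitution gives
\begin{equation}\label{eq:ids}
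d^2\le\bar n\le n(v)=d^2/h^4\le T,\qquad v/h^2=T/n(v),\qquad j:=1+v\sqrt m\le3Th^4 .
\end{equation}
If a coarse radius exists, then $h<a_0$ and $u=d^4T^{-1/4}$, so
\begin{equation}\label{eq:nbar}
\bar n\le T^{5/6}/d^2 .
\end{equation}

A \emph{measurement} of radius $a$ at $z\in\Z$ draws a uniformly random orthonormal basis $b_1,\dots,b_d$. It visits the targets $z+ab_1,\,z-ab_1,\,z+ab_2,\dots$ in order and collects $q_a=\lceil d/a^4\rceil$ observations near each. With $\bar y_{i,\pm}$ the resulting averages, it returns
\[
g=\sum_{i=1}^d\frac{\bar y_{i,+}-\bar y_{i,-}}{2a}\,b_i .
\]
Observations are collected in \emph{holds}. A hold draws a fresh $s$ uniformly from the unit ball and plays the target plus $(h/K)s$. It lasts $\min\{m,q\}$ periods, where $q$ is the number of observations still missing at that target. A measurement uses $\ell_a=2dq_a\le4d^2/a^4$ observations. Treating $a^2\le v$ and $a^2>v$ separately, we get
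\begin{equation}\label{eq:load}
\lambda_a\ell_a\le(4/K)(h/a)^{8/3}.
\end{equation}
A \emph{check} is a measurement at the current center $z$ that is used only as a test. It \emph{fails} if $\|g\|>K^2a$.

\paragraph{Algorithm 1 (ascent with random checks).}
\begin{enumerate}
\item The first epoch has the smallest radius. Each epoch starts a run and sets a counter, the \emph{ledger}, to zero.
\item A \emph{run} starts from any $z\in\Z$ and has one stage for each $\rho=a_0,a_1,\dots,h$. The stage makes a measurement of radius $\rho$ at $z$, shortens $\eta g$ to length $2K\rho$ if it is longer, adds it to $z$, and applies $\Pi_\Z$. A finished run is followed by a new one.
\item At the start of each period, toss an independent Bernoulli$(\lambda_a)$ coin for each radius $a$, in increasing order. If the coin succeeds and $a$ exceeds the radius of the measurement in progress, end the current hold, suspend that measurement and begin a check of radius $a$. The suspended measurement resumes with a new hold once the check is complete.
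\item If a check of radius $a$ fails, add $a^2$ to the ledger, discard all unfinished measurements and start a new run.
\item If the ledger reaches $v$ and $h<a_0$, start a new epoch with radius $h/\beta$.
\end{enumerate}

When a coarse radius exists, each hold of Algorithm 1 is monitored by Algorithm 2. Put
\[
Q=K(\lceil\log_2T\rceil+1),\qquad \ell_0=Q\sum_{a\text{ coarse}}\ell_a .
\]

\paragraph{Algorithm 2 (monitoring a hold).}
\begin{enumerate}
\item The hold opens with a \emph{pause} of $\ell_0$ periods, in which its point is simply played. Then a \emph{segment} begins. It lasts until an alarm or the end of the hold.
\item At the start of a segment, draw $K$ independent uniform times among the next $2^k$ periods, the current one included, for each $k=0,\dots,\lceil\log_2T\rceil$. At each such time within the segment a \emph{sweep} begins, replacing any unfinished sweep.
\item A sweep runs one check at each coarse radius, from the largest down, using one unmonitored hold of length $q_a$ per target. Its periods count toward the length of the surrounding hold but supply no observations to it. Afterwards the same point is played again. Sweeps are disregarded in Step 3 of Algorithm 1, and they stop when their segment ends.
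\item After each period of a segment, apply the test \eqref{eq:test} below. On an alarm, add $m^{-1/2}$ to the ledger and continue the hold with a new pause and a new segment.
\end{enumerate}

To define the test, split each pair of periods $\{2i-1,2i\}$ between two samples by a fair coin. For $w=2,4,8,\dots\le T$, the \emph{windows} of length $w$ are the intervals $(iw,(i+1)w]$. A window is \emph{clean} if it lies in one segment and contains no sweep period. Let $y_W^1,y_W^2$ be the averages of the two samples in window $W$. For a segment $\Sigma$ with $p_w(\Sigma)$ completed clean windows, put
\[
Y_w(\Sigma)=w\sum_W(y_W^1-\bar y^1)(y_W^2-\bar y^2),
\]
where the sum and the barred averages run over those windows. An \emph{alarm} occurs if, for some $w$,
\begin{equation}\label{eq:test}
\sum_\Sigma Y_w(\Sigma)>K\Big(\sum_\Sigma p_w(\Sigma)\Big)^{1/2}.
\end{equation}
Here the sums run either over the current segment alone, or over all segments of the epoch since the last alarm.

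The rules have four consequences that we use below.
\begin{enumerate}
\item[(F1)] Sweeps take at most $\ell_0$ periods per segment. So at least half of any initial stretch of a hold supplies observations.
\item[(F2)] Segments occur only in holds longer than $\ell_0$, whose radius is below every coarse radius. So every check has a larger radius than the measurements it interrupts. A failure in a sweep ends the epoch.
\item[(F3)] Let $a$ be coarse. Within $Q\sum_{a'\ge a}\ell_{a'}\le\ell_0$ periods from any sweep time, a check of radius $a$ is begun and completed, unless the segment ends first.
\item[(F4)] Given the coins of Algorithm 1, the interval that a hold will occupy is known before its perturbation is drawn. We call it the \emph{span} of the hold. Only the end of the epoch can cut it short.
\end{enumerate}

\subsection{Analysis of checks and alarms}

Let $z_t$ be the center in period $t$. Let $r_t$ be the radius of the measurement of Algorithm 1 whose hold contains $t$.

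\begin{lemma}\label{lem:check}
With high probability the following hold, where $\tau$ is the first period of the current run.
\begin{enumerate}
\item[(a)] During the stage of radius $\rho$, including its interruptions, $\|\nabla f_t(z_t)\|\le CK(\rho+\sqrt{\Delta_{[\tau,t]}})$.
\item[(b)] If a check of radius $a$ fails in period $t$, then $\Delta_{[\tau,t]}>a^2$.
\item[(c)] Suppose a check of radius $a$ at $z$ is begun and completed in an interval $I$ with $\Delta_I\le a^2$. If $\|\nabla f_t(z)\|\ge2K^2a$ for some $t\in I$, then the check fails.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that for every completed measurement, every interval $I$ containing it and every $t'\in I$,
\begin{equation}\label{eq:acc}
\|g-\nabla f_{t'}(z)\|\le C\Lambda\big(a+\Delta_I/a+\|\nabla f_{t'}(z)\|/K\big).
\end{equation}
Let $\hat f_t(x)=\E_sf_t(x+(h/K)s)$. Let $t_i$ be the period of the first observation for direction $b_i$, and let $\Delta_i$ be the variation from then until the last one. Then $\sum_i\Delta_i\le\Delta_I$. The average $\bar y_{i,\pm}$ differs from $\hat f_{t_i}(z\pm ab_i)$ by at most
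\[
Ca^2\sqrt{\Lambda/d}+\Delta_i+C\sqrt{\Lambda/d}\,(h/K)\big(\|\nabla f_{t_i}(z)\|+2La\big).
\]
The first term bounds the noise by Lemma~\ref{lem:conc}(a), and the second bounds the drift. The third bounds the effect of the perturbations, by Lemma~\ref{lem:conc}(c) applied to every hold and every $f_t$.

For $t,t'\in I$, the map
\[
b\mapsto\frac{\hat f_t(z+ab)-\hat f_t(z-ab)}{2a}-\langle\nabla f_{t'}(z),b\rangle
\]
is odd, and by \eqref{eq:drift} it is $(2La+C\sqrt{\Delta_I})$-Lipschitz on the unit ball. By Lemma~\ref{lem:conc}(c) and a union bound over $t,t',i$, its value at $b_i$ is at most $C\sqrt{\Lambda/d}\,(a+\sqrt{\Delta_I})$ in absolute value. Now sum the squared errors over $i$, and use \eqref{eq:drift}, $h\le a$ and $\sqrt{\Delta_I}\le a+\Delta_I/a$. This proves \eqref{eq:acc}.

For (a), the run starts with $\|z-x_\tau^*\|\le B_X\le Ka_0$. Suppose a stage starts with $\|z-x_\tau^*\|\le K\rho$, and the variation from $\tau$ to its end is at most $\rho^2$. Then \eqref{eq:acc} gives $\|g-\nabla f_\tau(z)\|\le C\Lambda\rho$, so the step is not shortened. By \eqref{eq:contract}, the next center is within $\gamma K\rho+C\Lambda\rho\le K\beta\rho$ of $x_\tau^*$. If the condition on the variation first fails at a stage $\rho'$ completed before $t$, then $\rho'\le\sqrt{\Delta_{[\tau,t]}}$, and the steps from that stage on have total length at most $2K\rho'/(1-\beta)$. In either case $\|z_t-x_\tau^*\|\le CK(\rho+\sqrt{\Delta_{[\tau,t]}})$. Smoothness and \eqref{eq:drift} give (a).

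For (b), we have $a\ge\rho$ by (F2). If $\Delta_{[\tau,t]}\le a^2$, then (a) and \eqref{eq:acc} give $\|g\|\le CKa\le K^2a$. For (c), \eqref{eq:acc} gives $\|g\|\ge2K^2a(1-C\Lambda/K)-2C\Lambda a>K^2a$.
\end{proof}

For a segment with held point $x$, let $F_W$ be the average of $f_t(x)$ over $W$. Define
\[
H_w(\Sigma)=w\sum_W(F_W-\bar F)^2
\]
over the completed clean windows. This quantity cannot decrease when a window is added. Let $H_w^-(\Sigma)$ be its value just before the last period of the segment.

\begin{lemma}\label{lem:alarm}
With high probability, in every epoch:
\begin{enumerate}
\item[(a)] At each alarm, the variation since the previous alarm or the start of the epoch is at least $m^{-1/2}$.
\item[(b)] For each $w$, the sum of $H_w^-$ over the epoch is $\lesssim\sqrt{jT/w}+V/w$, and its sum over any one hold is $\lesssim\sqrt{jm/w}+V/w$.
\end{enumerate}
\end{lemma}
\begin{proof}
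Let $F_W^1,F_W^2$ be the averages of $f_t(x)$ over the two samples, and let $\delta_W=(F_W^1-F_W^2)/2$. The splitting coins of $W$ are independent of $x$, and $\|f_{t+1}-f_t\|_\infty\le2$. Hoeffding's inequality therefore gives $\delta_W^2\le C\Lambda\Delta_W/w^2$.

For a collection of segments tested in \eqref{eq:test}, write $Y,H,p$ for the sums of $Y_w,H_w,p_w$. Write $D$ for the sum of $w\sum_W(\delta_W-\bar\delta)^2$ over these segments. Then $D\le C\Lambda\sum_\Sigma\Delta_\Sigma/w$. Without noise, $Y$ would equal $H-D$.

To bound the noise, condition on the splitting coins and the coins of Algorithm 1. Fix $w$, the first period $t_1$ of the collection and the test period $t_2$. By (F4), once a segment has drawn its sweep times we know which clean windows it will complete by $t_2$, provided that no alarm or end of epoch intervenes. Define coefficients from these windows, and set them to zero from such an intervention on. With $\xi_t=y_t-f_t(x_t)$, assigning each product $\xi_s\xi_t$ to its later period gives $Y-(H-D)=\sum_tc_t\xi_t$ whenever the test takes place. For $t$ in the first sample of $W\subseteq\Sigma$,
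\[
c_t=2(F_W^2-\bar F^2)+\frac4w\sum_s\Big(\mathbf 1\{s\in W\}-\frac1{p_w(\Sigma)}\Big)\xi_s ,
\]
where $s<t$ runs over the second samples of the clean windows of $\Sigma$. The formula for the other sample is symmetric, and all $c_t$ are predictable.

By Lemma~\ref{lem:conc}(a), the last term of $c_t$ is at most $C\sqrt{\Lambda/w}$ in absolute value. Hence $\sum c_t^2\le C(H+D+\Lambda p)$. For $p\ge1$, a second use of that lemma gives $|Y-(H-D)|\le\frac12(H+D)+C\Lambda\sqrt p$, so
\begin{equation}\label{eq:YH}
\tfrac12H-\tfrac32D-C\Lambda\sqrt p\le Y\le\tfrac32H+C\Lambda\sqrt p .
\end{equation}

An alarm therefore implies $1\le H\le m\sum_\Sigma\Delta_\Sigma^2$, which proves (a). A passed test implies $H\lesssim\sqrt p+\sum_\Sigma\Delta_\Sigma/w$. Because of the ledger, alarms divide the segments of an epoch into at most $j$ groups, and a hold has at most $j$ segments. Apply the last passed test to each group, or to each segment of a hold, and sum by Cauchy--Schwarz. This proves (b).
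\end{proof}

\begin{lemma}\label{lem:cost}
With high probability, in every epoch:
\begin{enumerate}
\item[(a)] $v\le C(V+d/\sqrt T)$, and hence $Th^2=d^{2/3}v^{1/3}T^{2/3}\le C\Phi$.
\item[(b)] The holds of Algorithm 1, the pauses and the segments number $\lesssim dT/\bar n$.
\item[(c)] $\sum_t(r_t^2+\|x_t-z_t\|^2)\lesssim\Phi$.
\item[(d)] Pauses, sweeps and segments of length at most $\ell_0$ occupy $\lesssim T^{2/3}$ periods.
\end{enumerate}
\end{lemma}
\begin{proof}
Failures belong to different runs, so Lemmas~\ref{lem:check}(b) and~\ref{lem:alarm}(a) show that the ledger never exceeds $2V$. The first guess $v$ is at most $\beta^{-6}d/\sqrt T$, and each later guess is $\beta^{-6}$ times a guess that the ledger reached. This proves (a).

There are at most $T/n(v)$ finished runs and at most $1+v/h^2\le2T/n(v)$ failures. By Lemma~\ref{lem:conc}(b), the coins start $\lesssim1+T\lambda_a\lesssim T/\bar n$ checks of radius $a$. So Algorithm 1 visits $\lesssim dT/\bar n$ targets. Each hold is cut short, or has length $m$, or by (F1) at least halves the number of missing observations. Holds are cut short only by a new check or the end of the epoch. Finally, $v\le\bar v=dT/\bar n^{3/2}$ gives $j\le CdT/\bar n$. This proves (b).

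By (F1), a measurement of radius $a$ contributes at most $C\ell_aa^2\le Cd^2/a^2$ to the sum in (c). The stages contribute $\lesssim(T/n(v))d^2/h^2=Th^2$. By \eqref{eq:load}, the checks of Algorithm 1 contribute $\lesssim d^2/h^2+Th^2\le2Th^2$. By \eqref{eq:nbar}, the sweeps contribute
\[
\lesssim(dT/\bar n)\,d^2/\bar v=d^2\sqrt{\bar n}\le d\sqrt T .
\]
This proves (c). For (d), $\ell_0\lesssim d^2/\bar v^2=\bar n^3/T^2$. So the number of periods is $\lesssim d\bar n^2/T\le T^{2/3}$.
\end{proof}

It remains to control the gradient at the center. Say that period $t$ has \emph{level} $a$ if
\[
4K^2a\le\|\nabla f_t(z_t)\|<4K^2a/\beta .
\]
Since $L<4K^2a_0$, every period with $\|\nabla f_t(z_t)\|\ge4K^2h$ has a level among the radii $a\ge h$. For a given epoch define
\[
X_a=a^2\cdot\#\{t:\ t\text{ has level }a\text{ and }r_t<a\}.
\]
By Lemma~\ref{lem:check}(a), $X_a=0$ unless $a^2\le V$. Levels with $a^2<\Phi/T$ will be harmless. In the next two lemmas we therefore assume $\Phi/T\le a^2\le V$. Since $\Phi^3\ge d^2VT^2$, this gives
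\begin{equation}\label{eq:short}
\ell_a\le4\Phi/V .
\end{equation}

\begin{lemma}\label{lem:random}
With high probability, in every epoch, $X_a\lesssim\Phi$ if $a$ is not coarse, and $X_a\lesssim\Phi+\bar n$ if $a$ is coarse.
\end{lemma}
\begin{proof}
Suppose a check of radius $a$ started by a coin is still in progress or suspended after $D$ periods. By (F1), Lemma~\ref{lem:conc}(b) applied to all intervals, and \eqref{eq:load},
\[
D/2\le\ell_a+\sum_{a'>a}\ell_{a'}(2\lambda_{a'}D+C\Lambda)\le D/4+C\Lambda\ell_a .
\]
So every such check lasts at most $D_a=\lceil C\Lambda\ell_a\rceil$ periods. At most $D_a(1+V/a^2)$ periods $t$ have $t+D_a>T$ or $\Delta_{[t,t+D_a]}>a^2$. By \eqref{eq:short}, they contribute $\lesssim\Phi$ to $X_a$.

Among the other periods of the epoch, let $\chi_t$ indicate that $t$ has level $a$ and that the radius in progress before the coins are tossed is below $a$. This indicator is predictable. If $\chi_t=1$ and the coin of $a$ succeeds, a check of radius $a$ begins. By Lemma~\ref{lem:check}(c) it fails, unless a check of larger radius fails first or the epoch ends. Each such check except the last therefore accounts for a separate addition of at least $a^2$ to the ledger, so there are at most $1+v/a^2$ of them. Lemma~\ref{lem:conc}(b) gives
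\[
a^2\sum_t\chi_t\lesssim(v+a^2)\,n(\nu_a).
\]
If $a$ is not coarse, then $\nu_a=\max\{v,a^2\}$. The right side is then at most $2\nu_a^{1/3}(dT)^{2/3}\le C\Phi$, by Lemma~\ref{lem:cost}(a). If $a$ is coarse, it is at most $2\bar n$.
\end{proof}

\subsection{Analysis of large displacements}

The term $\bar n$ in Lemma~\ref{lem:random} can be of order $T^{5/6}$. We now show that monitoring removes it in expectation.

\begin{lemma}\label{lem:coarse}
Fix an epoch radius $h$ and a coarse radius $a$, and let $X_a=0$ if that epoch is not reached. Then $\E X_a\lesssim\Phi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:random} we may assume $\Phi\le\bar n$. Let $w_0$ be the least power of two above $\Gamma_0\Phi/V$, where $\Gamma_0=\tilde O(1)$ is sufficiently large. The hidden factors in Steps 1--3 do not depend on $\Gamma_0$. Fix a window length $w\ge w_0$. By \eqref{eq:short}, $w\ge Q\sum_{a'\ge a}\ell_{a'}$.

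By \eqref{eq:nbar}, $V^3\le\Phi^9/(dT)^6\le\Phi\bar n^8/(dT)^6\le\Phi m$. Hence $V^2\le mw$, and the terms $V/w$ in Lemma~\ref{lem:alarm}(b) can be absorbed. With $j\le3Th^4$ we obtain
\begin{equation}\label{eq:Hbounds}
\sum_{\text{epoch}}H_w^-\lesssim\frac{Th^2}{\sqrt w},\qquad \sum_{\text{one hold}}H_w^-\lesssim h^2\sqrt{\frac{Tm}w}.
\end{equation}

\emph{Step 1: matching windows.} Condition on the coins of Algorithm 1. Consider a hold with center $z$ and radius below $a$, and the windows inside its span. Call a window \emph{high} if $\Delta_W\le a^2$ and it contains a period of level $a$ for this center. Call it \emph{low} if $\|\nabla f_t(z)\|<2K^2a$ throughout it. Scan the span from left to right, and match each high window to the latest unmatched low window before it, if there is one. By (F4), this matching is determined before the hold's perturbation is drawn.

By \eqref{eq:drift}, the gradients at $z$ in a high window, and their average, have norm at least $3K^2a$. For a matched pair $(W,W')$, the difference of the two averaged functions therefore has a gradient of norm at least $K^2a$ at $z$. Every possible held point is within $2a$ of $z$. There the derivative in the direction of that gradient is at least $K^2a-4La\ge Ka$. The perturbation has radius $h/K$, so \eqref{eq:smallball} gives
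\begin{equation}\label{eq:faint}
\Pr\Big(|F_W-F_{W'}|\le\frac{\alpha ah}{2\sqrt d}\ \Big|\ \text{history before the hold}\Big)\le\alpha .
\end{equation}
Call the pair \emph{$\alpha$-faint} in this event. Call it \emph{observed} if both windows are clean, lie in the same segment, and end before the last period of that segment. Different pairs share no window, so each observed pair that is not $\alpha$-faint contributes at least
\begin{equation}\label{eq:contrib}
\alpha^2wa^2h^2/(8d)
\end{equation}
to $H_w^-$ of its segment.

\emph{Step 2: most high windows are observed.} Let $\mathcal L$ be the set of periods of the epoch that have $r_t<a$ and that have level $a$ or lie in a high window. We claim that, with high probability, all but $\tilde O(wV/a^2)$ periods of $\mathcal L$ lie in high windows of observed pairs.

The periods in Lemma~\ref{lem:cost}(d) may be discarded, because $a^2T^{2/3}\le\min\{1,V\}T^{2/3}\le\Phi\le wV$. A segment longer than $\ell_0$ with variation at most $a^2$ cannot meet $\mathcal L$. Indeed, a sweep starts in its first period, so (F3) and Lemma~\ref{lem:check}(c) would end the epoch within $\ell_0$ periods. This leaves at most $V/a^2$ segments.

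In each of them, retain the windows it contains except the last two. This discards at most $4w$ periods per segment. Call a retained window \emph{rough} if the variation over it and the next window exceeds $a^2$. There are at most $2V/a^2$ rough windows in all, and any other retained window that meets $\mathcal L$ is high. The number of retained windows that are not clean is at most $2QV/a^2$ plus the number of sweep periods divided by $w$. Each of them spoils at most one pair.

It remains to count retained high windows that have no partner in their own segment. Under our matching rule, their number in a segment is the largest excess of high over low windows in an initial stretch of its retained windows. Consider the first $i$ of these windows. If a sweep time fell in one that is neither low nor rough, then (F3) and Lemma~\ref{lem:check}(c) would end the epoch by the end of the next window. This is impossible, since the segment continues.

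The first $i$ windows lie within the first $2^k$ periods of the segment, for some admissible $k$ with $2^k\le4iw$. Which of them are neither low nor rough is determined before the sweep times are drawn. If at least $i/2$ of them are of this kind, the $K$ times drawn for this $k$ miss them all with probability at most $(7/8)^K$. By a union bound we may assume that fewer than $i/2$ are, for every segment and every $i$. The excess of high over low windows is then at most twice the number of rough windows. This proves the claim.

Hence there is a deterministic integer $P$, with $V\le Pa^2\lesssim V$, such that at most $Pw$ periods of $\mathcal L$ lie outside the high windows of observed pairs.

\emph{Step 3: a tail bound.} Work on the intersection $\mathcal G$ of the high-probability events above, and suppose that $X_a>(K+1)Pwa^2$. Order the matched pairs of the epoch by their high windows. By Step 2, the first $KP$ pairs all elapse, and at most $P$ of them are unobserved. The number $k_i$ of these pairs in the $i$th hold is known before its perturbation is drawn. There are two cases.

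Suppose every $k_i<4P$. Apply Lemma~\ref{lem:conc}(a) to the numbers of $\frac14$-faint pairs in the holds with $k_i<4P$. Their conditional means sum to at most $KP/4$ by \eqref{eq:faint}, and the sum of $k_i^2$ over these holds is at most $4KP^2$. So with high probability at most $KP/2$ of these pairs are $\frac14$-faint. Then at least $P$ pairs are observed and not $\frac14$-faint. Now \eqref{eq:contrib} and \eqref{eq:Hbounds} give $wVh^2/d\lesssim Th^2/\sqrt w$, that is,
\[
(wV)^3\lesssim d^2VT^2\le\Phi^3 .
\]
This contradicts $wV\ge\Gamma_0\Phi$ when $\Gamma_0$ is large.

Suppose instead that some $k_i\ge4P$. This requires $4Pw\le m$, so $wV\le ma^2$. Take the first such hold and its first $4P$ pairs. By \eqref{eq:faint} and Markov's inequality, the probability that at least $2P$ of them are $\alpha$-faint is at most $2\alpha$. Otherwise at least $P$ of them are observed and not $\alpha$-faint, and then $\alpha^2wV/d\lesssim\sqrt{Tm/w}$ by \eqref{eq:contrib} and \eqref{eq:Hbounds}. This is false for a suitable deterministic
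\[
\alpha=\alpha_w\lesssim\sqrt d\,(Tm)^{1/4}w^{-3/4}V^{-1/2}.
\]
Combining the cases,
\begin{equation}\label{eq:tail}
\Pr\big(\mathcal G,\ X_a>(K+1)Pwa^2\big)\le2\alpha_w\mathbf 1\{wV\le ma^2\}+T^{-3}.
\end{equation}

\emph{Step 4: summing the tail.} When $wV\le ma^2$, we use $dm\le2T^{5/6}$ and $a^2\le\min\{1,V\}$ to get
\[
wV\alpha_w\lesssim\sqrt d\,(TmV)^{1/4}(wV)^{1/4}\le\sqrt{dm}\;T^{1/4}(a^2V)^{1/4}\lesssim T^{2/3}V^{1/3}\le\Phi .
\]
The thresholds in \eqref{eq:tail} are $\tilde O(wV)$, the first is $\tilde O(\Phi)$, and $X_a\le Ta^2$. Summing \eqref{eq:tail} over the dyadic values of $w$ proves the lemma.
\end{proof}

\subsection{Dynamic regret and switching upper bounds}

\begin{theorem}\label{thm:upper}
Under Assumptions 1--4, the policy of Algorithms 1 and 2, which does not use $V$, has the following guarantees for every $V\ge0$.
\begin{enumerate}
\item[(i)] If $u=1$, then with probability at least $1-1/T$,
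\[
R_T=\tilde O\big(d\sqrt T+d^{2/3}V^{1/3}T^{2/3}\big),\qquad N_T=\tilde O\big(d^{1/3}(1+V)^{2/3}T^{1/3}\big).
\]
\item[(ii)] If $u=u_*$, then
\[
\E R_T=\tilde O\big(d\sqrt T+d^{2/3}V^{1/3}T^{2/3}\big),
\]
and with probability at least $1-1/T$,
\[
N_T=\tilde O\big(d^4T^{1/6}+d^{4/3}V^{2/3}T^{1/3}\big).
\]
\end{enumerate}
All the bounds also hold in expectation.
\end{theorem}
\begin{proof}
Every action is within $a_0+h/K\le c_0$ of a point of $\Z$, so it is feasible. There are at most $C\Lambda$ epochs, and it suffices to treat one. By \eqref{eq:gap} and the definition of levels, its regret is
\[
\lesssim Th^2+\Phi+\sum_t\big(r_t^2+\|x_t-z_t\|^2\big)+\sum_{a\ge h:\ a^2\ge\Phi/T}X_a .
\]
Lemma~\ref{lem:cost} bounds all but the last sum by $\tilde O(\Phi)$. If $u=1$, no radius is coarse, and Lemma~\ref{lem:random} bounds the last sum. If $u=u_*$, we use Lemma~\ref{lem:coarse} for the coarse radii.

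Each hold of Algorithm 1 causes one switch, and each segment causes $\tilde O(d)$ more. By Lemma~\ref{lem:cost} and $u\ge d/\sqrt T$, the holds and segments number
\[
\lesssim dT/\bar n=d^{1/3}\bar v^{2/3}T^{1/3}\lesssim d^{1/3}(u+V)^{2/3}T^{1/3}.
\]
For $u=1$ there are no segments, which gives (i). For $u=u_*\le d^4T^{-1/4}$, multiplying by $d$ gives (ii). The last assertion follows from $R_T\le2T$ and $N_T\le T$.
\end{proof}

\section{Connection between dynamic regret and switching}

We now show that small regret forces many switches. In this section $\X$ is the unit ball, and the rewards are independent $\pm1$ variables given the actions. All functions are infinitely differentiable and $\frac14$-strongly concave, and they satisfy our assumptions and Wang's with $L=1$, $\sigma=\frac14$, $c_0=\frac12$ and $B_X=2$. Let $f^\circ(x)=-\|x\|^2/4$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for every policy.
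\begin{enumerate}
\item[(i)] Let $0<R\le T/800$. If $\E R_T\le R$ on every instance of variation at most $V$, then on one such instance
\[
\E N_T\ge c\,d\min\{T,\ 1+VT/R\}.
\]
\item[(ii)] Let $0<B\le T/4096$ and $1\le S\le T/8$. Suppose $\E R_T\le B$ and $\E N_T\le S$ on the stationary instance $f_t\equiv f^\circ$. Then on some instance of variation at most $1$,
\[
\Pr(R_T\ge cT/S)\ge c\min\{1,\sqrt{S/B}\}.
\]
\end{enumerate}
\end{theorem}

Take $R=\tilde O(\Phi)$ in (i). Whenever this guarantee is below $T/800$, it forces $\tilde\Omega(d+d^{1/3}V^{2/3}T^{1/3})$ switches, even if $V$ is known. This matches Theorem~\ref{thm:upper}(i) in $d$, $V$ and $T$ for $V\ge1$.

Now fix $d$ and take $B=\tilde O(\sqrt T)$ in (ii). Expected regret $\tilde O(T^{2/3})$ for variation at most $1$ forces $S=\tilde\Omega(T^{1/6})$. The same regret with probability $1-1/T$ forces $S=\tilde\Omega(T^{1/3})$, because the probability in (ii) is at least $cT^{-1/2}$. The stationary instance belongs to every variation class. So among policies with the adaptive regret guarantee, the least worst-case number of switches over instances of variation at most $V$ is
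\[
\tilde\Theta\big(T^{1/6}+V^{2/3}T^{1/3}\big)\qquad\text{or}\qquad\tilde\Theta\big((1+V)^{2/3}T^{1/3}\big),
\]
according as the guarantee is in expectation or with probability $1-1/T$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Put $\delta^2=800R/T\le1$ and $k=\min\{T,1+\lfloor2V/\delta^2\rfloor\}$. Divide time into $k$ blocks of length at least $T/(2k)$. For each block draw an independent uniform unit vector $\theta$, and use
\[
f_\theta(x)=f^\circ(x)+\frac{\delta^2}4\sin\frac{\langle\theta,x\rangle}\delta .
\]
The variation is at most $(k-1)\delta^2/2\le V$. The Hessian lies between $-\frac34I$ and $-\frac14I$. The maximizer is $\kappa\delta\theta$, where $\kappa\in(0.4,0.5)$ solves $2\kappa=\cos\kappa$.

Let $r=\max\{1,\lfloor d/4\rfloor\}\ge d/8$. We claim that, with probability at least $\frac12$, the first $r$ distinct actions of a block all have squared distance at least $\kappa^2\delta^2/2$ from the maximizer. For $d\le3$, the first action $x$ is independent of $\theta$, and $\langle x,\theta\rangle\le0$ with probability at least $\frac12$.

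For $d\ge4$, orthonormalize these actions in order to get $e_1,\dots,e_r$, adding arbitrary orthogonal vectors when needed. Rewards depend on $\theta$ only through its inner products with the actions. So $e_i$ is determined by the values $\langle\theta,e_l\rangle$ for $l<i$ and by randomness independent of $\theta$. Given these, the component of $\theta$ orthogonal to $e_1,\dots,e_{i-1}$ has a uniform direction. Induction gives $\E\langle\theta,e_i\rangle^2=1/d$. By Markov's inequality, $\sum_i\langle\theta,e_i\rangle^2\le\frac12$ with probability at least $\frac12$, which proves the claim.

On this event, either the block contains at least $r$ switches, or each of its periods has regret at least $\kappa^2\delta^2/16\ge\delta^2/100$. Averaging over the instances,
\[
\frac{\E N_T}r+\frac{200k\,\E R_T}{\delta^2T}\ge\frac k2 .
\]
The second term is at most $k/4$. So $\E N_T\ge dk/32$ on some instance.

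(ii) Consider $k=\lceil8S\rceil$ disjoint blocks of length $\ell=\lfloor T/k\rfloor\ge T/(2k)$. On the stationary instance, some block has at most $2S/k\le\frac14$ expected switches and at most $2B/k$ expected regret. By Markov's inequality, with probability at least $\frac12$ the policy plays a single point $x$ throughout this block, and
\[
\|x\|\le\varrho:=8\sqrt{B/T}\le\tfrac18 .
\]

Condition on the policy's random seed and on the history before the block; these determine its first action $x$. Let $G$ be the event that $\|x\|\le\varrho$ and that the conditional probability of staying at $x$ for the whole block is at least $\frac14$. Then $\Pr(G)\ge\frac14$. Write $x(1)$ for the first coordinate of $x$. Covering $[-\varrho,\varrho]$ by $\lceil\varrho\sqrt\ell\rceil$ intervals, we find a deterministic $b\in[-\varrho,\varrho]$ with
\begin{equation}\label{eq:pivot}
\Pr\big(G,\ |x(1)-b|\le\ell^{-1/2}\big)\ge\frac1{4\lceil\varrho\sqrt\ell\rceil}.
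\end{equation}

Define a second instance by adding $(x(1)-b)/8$ to $f^\circ(x)$ during this block only. Its variation is below $1$. The two instances agree before the block, so \eqref{eq:pivot} holds for both. On that event their mean rewards at $x$ lie in $[-\frac12,\frac12]$ and differ by at most $1/(8\sqrt\ell)$. The Kullback--Leibler divergence between $\pm1$ variables with means in this range is at most twice the squared difference of the means. For $\ell$ rewards at $x$ it is thus at most $\frac1{32}$, and the total variation distance is at most $\frac18$ by Pinsker's inequality.

On the second instance the policy therefore stays at $x$ with conditional probability at least $\frac18$. The maximizer during the block is $(\frac14,0,\dots,0)$, so each period at $x$ has regret at least $\frac1{256}$. Hence $R_T\ge\ell/256$ with probability at least $1/(32\lceil\varrho\sqrt\ell\rceil)$. The claim follows from $\ell\ge T/(18S)$ and $\varrho\sqrt\ell\le\sqrt{8B/S}$.
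\end{proof}

\section{Concluding remarks}

The optimal dynamic regret for an unknown variation budget can be attained with few changes of action. When $V\ge1$, ignorance of the budget costs only logarithmic factors in both regret and switches, in every dimension. For small budgets it has a polynomial price: in fixed dimension, an adaptive policy must switch about $T^{1/6}$ times on a function that never moves, and this many switches suffice.

Two questions remain. We have not determined the optimal dependence of the switch count on $d$ when $V<1$, and we have not optimized the logarithmic factors. Also, our monitoring uses smoothness to turn a distant displacement of the maximizer into a local change of reward. It would be interesting to find the optimal number of switches for concave functions without this property.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

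Auer P, Gajane P, Ortner R (2019) Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}.

Besbes O, Gur Y, Zeevi A (2015) Non-stationary stochastic optimization. \emph{Operations Research} 63(5):1227--1244.

Besbes O, Zeevi A (2011) On the minimax complexity of pricing in a changing environment. \emph{Operations Research} 59(1).

Bickel PJ, Ritov Y (1988) Estimating integrated squared density derivatives: Sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. \emph{Operations Research} 60(4).

Cesa-Bianchi N, Dekel O, Shamir O (2013) Online learning with switching costs and other adaptive adversaries. \emph{NeurIPS}.

Chen Y, Lee CW, Luo H, Wei CY (2019) A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. \emph{COLT}.

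Cheung WC, Simchi-Levi D, Wang H (2017) Dynamic pricing and demand learning with limited price experimentation. \emph{Operations Research} 65(6).

Cheung WC, Simchi-Levi D, Zhu R (2022) Hedging the drift: Learning to optimize under nonstationarity. \emph{Management Science} 68(3).

Dekel O, Ding J, Koren T, Peres Y (2014) Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}.

Freedman DA (1975) On tail probabilities for martingales. \emph{Annals of Probability} 3(1).

Karimi H, Nutini J, Schmidt M (2016) Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. \emph{ECML PKDD}.

Ledoux M (2001) \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

Liu X, Baudry D, Zimmert J, Rebeschini P, Akhavan A (2025) Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980.

Patel R (2026) When is tracking affordable? A movement-budget feasibility threshold for dynamic regret. arXiv:2611.02812.

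Simchi-Levi D, Xu Y (2019) Phase transitions and cyclic phenomena in bandits with switching constraints. \emph{NeurIPS}.

Spokoiny VG (1996) Adaptive hypothesis testing using wavelets. \emph{Annals of Statistics} 24(6).

Wang Y (2025) On adaptivity in nonstationary stochastic optimization with bandit feedback. \emph{Operations Research}, doi:10.1287/opre.2022.0576; arXiv:2210.05584.

Wei CY, Luo H (2021) Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. \emph{COLT}.

Yang X, Xu F, Hu JQ, Hu J (2026) Nonparametric learning and earning with one-point feedback under nonstationarity. arXiv:2605.21263.

\endgroup
\end{document}
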